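# Globally Optimal Loss Balancing on All Sub-Gaussian Data in Time $(dk)^{\mathrm{poly}(1/\epsilon)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Loss (EL) asks a predictor to incur nearly the same expected loss on every social group. The constraint is non-convex. Khalili, Zhang and Abroshan showed how to reach the global optimum when there are two groups, the loss is strictly convex, and the groups' own minimizers satisfy an ordering condition. We remove all three restrictions for sub-Gaussian features. For $k$ groups in dimension $d$, any Lipschitz loss and arbitrary labels, we find one deterministic norm-bounded linear predictor that is within $\epsilon$ of both the fairness constraint and the optimal fair loss, in time $(dk)^{\mathrm{poly}(1/\epsilon)}$. Under the Exponential Time Hypothesis, the exponent must grow polynomially in $1/\epsilon$, and no approximation scheme exists for sub-exponential features. The main tool is a central limit theorem, with a polynomial rate, for sum-of-squares solutions projected on an arbitrary sub-Gaussian direction.

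## 1. Introduction

A learned model can be accurate on average and still serve some of its users poorly. Commercial gender classifiers have erred far more often on darker-skinned women than on lighter-skinned men (Buolamwini & Gebru, 2018). Speech recognizers have made more errors for Black speakers than for White speakers (Koenecke et al., 2020).

Fairness notions address such gaps by comparing either individuals (Dwork et al., 2012) or groups (Hardt et al., 2016). They can be enforced before, during or after training. We study a group notion enforced during training, namely Equalized Loss (Zhang et al., 2019).

Khalili et al. (2023) asked for an efficient algorithm that returns the *globally optimal* EL predictor as a single model, since a lottery over models can be fair on average while each draw is unfair. Their algorithm needs two groups and a strictly convex loss. It also assumes that the minimizer of each group's loss leaves that group no worse off than the other. This can fail when one group has noisier labels. Equalization may then require raising a convex loss, which convex solvers cannot do.

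We show that a standard tail condition on the features can replace all of these assumptions. Our contributions are as follows.

- We solve the EL problem to additive error $\epsilon$ in time $(dk)^{\mathrm{poly}(1/\epsilon)}$ for all sub-Gaussian feature distributions (Theorem 3.3). The groups may overlap, and the loss need not be convex. We know of no published algorithm with this running time for non-convex losses on general sub-Gaussian data, even without constraints.
- We prove the central limit theorem that makes the exponent polynomial (Theorem 3.5). Its error grows polynomially with the frequency, although its proof involves a deconvolution, an operation that ordinarily amplifies errors exponentially.
- We show that neither the polynomial exponent nor the tail condition can be substantially relaxed (Theorem 4.1).
- We extend the guarantee to networks with a narrow first layer, and to binary decisions under statistical parity or equal opportunity (Section 5).

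## 2. Problem Formulation

A data point is a pair $(X,Y)$ with $X\in\mathbb R^d$. Let $\mathcal D_0$ be its distribution in the population and $\mathcal D_1,\dots,\mathcal D_k$ its distributions within the groups. We can sample from each of them. For a loss $l$, let
$$L_a(w)=\mathbb E_{\mathcal D_a}\,l(Y,\langle w,X\rangle),\qquad a=0,\dots,k.$$

**Definition 2.1 ($\gamma$-EL).** The vector $w$ satisfies $\gamma$-EL if $|L_a(w)-L_b(w)|\le\gamma$ for all $a,b\in\{1,\dots,k\}$.

Our problem is
$$\mathrm{OPT}=\min\{L_0(w):\ \|w\|\le1,\ w\text{ satisfies }\gamma\text{-EL}\}.\tag{1}$$
An *$\epsilon$-solution* is a $w$ with $\|w\|\le1$ that satisfies $(\gamma+\epsilon)$-EL and has $L_0(w)\le\mathrm{OPT}+\epsilon$. The predictor does not use group membership.

Throughout, $d,k\ge2$ and $0<\epsilon\le1/2$. The letter $C$ denotes large absolute constants, and $G$ is a standard Gaussian vector. The operator, Frobenius and trace norms of matrices are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

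### 2.1 Existing Guarantees & Algorithms

**Reductions and relaxations.** Agarwal et al. (2018; 2019) return randomized predictors and call a weighted-loss oracle. Equalizing losses needs negative weights, which make the oracle's task non-convex (Diana et al., 2021; Khalili et al., 2023). The linear relaxation of Donini et al. (2018) changes the feasible set.

**Quadratic programming.** For squared loss and fixed $k$, problem (1) is solvable in polynomial time (Bienstock, 2016). The exponent grows with $k$.

**Agnostic learning.** Polynomial regression (Kalai et al., 2008) competes with linear classifiers but does not output one. Diakonikolas et al. (2021) output a halfspace with error $\mathrm{OPT}+\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$ for Gaussian features. Zheng (2026) obtains a constant-factor guarantee for log-concave features. These works have no fairness constraints.

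**Sub-Gaussian distributions.** Diakonikolas et al. (2024) give sum-of-squares certificates for sub-Gaussian moment bounds. The certificates lose constant factors, while (1) requires additive accuracy. We build on the comparison theorem of van Handel (2025), which strengthens Talagrand's, and on the coupling of Hua, Song and Tudose (2026).

**Techniques we borrow.** Rounding a relaxation after removing its correlations goes back to Barak et al. (2011); see also Barak et al. (2017) and Anderson et al. (2026). Our search uses random Gaussian contractions (Ma et al., 2016), matrix multiplicative weights (Arora & Kale, 2007), and a random-walk analysis in the style of Schöning (1999). The weighted Frobenius bound in Lemma A.2 comes from quantum privacy amplification (Renner, 2005). The norm of our overlap operator is the square of Pisier's (1996) operator Hilbert space norm.

## 3. Optimal Model under $\gamma$-EL

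We call $X$ *$\sigma$-sub-Gaussian* if $\Pr(|\langle v,X\rangle|>t)\le2e^{-t^2/2\sigma^2}$ for all unit vectors $v$ and all $t\ge0$. This requires no centering, independence, density or isotropy, and it is preserved under mixtures.

**Assumption 3.1.** Under each $\mathcal D_a$, the vector $X$ is $1$-sub-Gaussian.

**Assumption 3.2.** For every $y$, the function $l(y,\cdot)$ is $1$-Lipschitz and $|l(y,0)|\le1$.

Other constants, and other bounds on $\|w\|$, only rescale $\epsilon$. Note that $\|X\|$ may be of order $\sqrt d$.

**Theorem 3.3 (Main theorem).** Suppose Assumptions 3.1 and 3.2 hold and (1) is feasible. A randomized algorithm returns an $\epsilon$-solution with probability at least $0.9$, using $(dk)^{\mathrm{poly}(1/\epsilon)}$ time and samples.

Fourier approximation reduces (1) to a system of inequalities on characteristic functions. A *$\sigma$-test* is a function
$$f(w)=\operatorname{Re}\,\mathbb E\big[He^{i\langle w,X\rangle}\big],$$
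where $X$ is $\sigma$-sub-Gaussian and $H$ is a complex random variable with $|H|\le1$. The two may be dependent. Let $\mathcal B$ be the ball of radius $1/2$ about the origin, and let $\Pi$ be the projection onto it.

**Theorem 3.4.** Let $\sigma\ge1$. Suppose we can sample the pairs $(H_a,X_a)$ defining $\sigma$-tests $f_1,\dots,f_k$, and some $w^*\in\mathcal B$ satisfies given bounds $f_a(w^*)\le b_a$ for all $a$. Repeating Algorithm 2 for a total time of $(dk)^{\mathrm{poly}(\sigma/\epsilon)}$ produces a list that, with probability at least $0.99$, contains a $w\in\mathcal B$ with $f_a(w)\le b_a+\epsilon$ for all $a$.

The algorithm uses the parameters
$$m=2\lceil C\sigma^2/\epsilon\rceil,\quad \eta=\Big(\frac{\epsilon}{Cm}\Big)^2,\quad \delta=\frac{\eta}{\ln(dk)},\quad \beta=\frac{Cm}{\eta^3},\quad T=\lceil3\beta/\delta\rceil+2 .$$
It maintains a center $c\in\mathcal B$ and writes $w=c+u$. With $e_m(z)=\sum_{j\le m}z^j/j!$, it replaces $f_a(c+u)$ by the polynomial
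$$f_{a,c}(u)=\operatorname{Re}\,\mathbb E\big[H_ae^{i\langle c,X_a\rangle}e_m(i\langle u,X_a\rangle)\big].$$

**Pseudo-expectations.** Let $\bar u=(u_0,u)\in\mathbb R^{d+1}$, where $u_0$ is a slack variable. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $\bar u$ of degree at most $2m+2$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0,\qquad \tilde{\mathbb E}[(\|\bar u\|^2-1)p]=0$$
for all real $p$ of admissible degree. It obeys the Cauchy–Schwarz inequality. We identify it with the vector of its values on monomials, all of which lie in $[-1,1]$.

**The overlap operator.** Call a family $A=(A_i)$ of symmetric matrices *normalized* if $\sum_iA_i^2\preceq I$, and write $A[v]=\sum_iv_iA_i$. For a unit vector $z$ we have $\sum_i(z^\top A_iz)^2\le1$, so $\|A[v]\|\le\|v\|$.

Let $\mathbb E_\square$ be the uniform average over $[-\tau,\tau]^{d+1}$, where $\tau=\eta/\sqrt{d+1}$, and put $\mathcal E=\tilde{\mathbb E}+\mathbb E_\square$. Let $\mathcal H$ be the space of real polynomials of degree at most $m$, with inner product $\mathcal E[pq]$. Its dimension is $D\le(d+2)^m$. Define symmetric operators $U_i$ on $\mathcal H$, and the *overlap operator* $\mathcal T$ on $\mathcal H\otimes\mathcal H$, by
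$$\langle p,U_iq\rangle=\mathcal E[u_ipq],\qquad \mathcal T=\sum_{i=1}^dU_i\otimes U_i .$$
Since $U_ip$ is the orthogonal projection of $u_ip$ onto $\mathcal H$, we have $\sum_i\|U_ip\|^2\le\mathcal E[\|u\|^2p^2]\le\mathcal E[p^2]$. So the family $U$ is normalized.

**The spread.** Given a symmetric $d\times d$ matrix $\rho$, define
$$\Delta(\tilde{\mathbb E})=\max_{V,B}\tilde{\mathbb E}\,s_{V,B},\qquad s_{V,B}(u)=\frac{u^\top Vu}{\delta}+\frac1\eta\sum_i\langle B_i,ww^\top-\rho\rangle^2 .$$
The maximum is over $V\succeq0$ with $\operatorname{tr}V\le1$ and normalized families $B$ of $d\times d$ matrices.

---

**Algorithm 1: Function `Flatten`$(c,\rho)$**

1. Estimate each $f_{a,c}$ by its average $\hat f_a$ over fresh samples. Let $\mathcal K$ be the set of pseudo-expectations with $\tilde{\mathbb E}\|w\|^2\le1/4$ and $\tilde{\mathbb E}\hat f_a\le b_a+\epsilon/4$ for all $a$. Let $\mathcal A$ be an empty list.
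2. While some $\tilde{\mathbb E}\in\mathcal K$ has $\Delta(\tilde{\mathbb E})\le2$:
   - Among these, take the one of least Euclidean norm. If $\|\mathcal T\|\le2\eta$, **succeed** and return $\tilde{\mathbb E}$.
   - Otherwise fix an orthonormal basis $(\chi_j)$ of $\mathcal H$. Take a unit eigenvector $\sum_jp_j\otimes\chi_j$ of $\mathcal T$ with eigenvalue $\pm\|\mathcal T\|$. Let $A_i$ be the matrix of $\pm U_i$ in this basis, with the same sign.
   - Put $\mathbf p=(p_j)$ and $q=\mathbf p^\top(\eta I-A[u])\mathbf p$. Add the cut $\tilde{\mathbb E}q\ge0$ to $\mathcal K$, and append $A$ to $\mathcal A$.
3. **Fail.** Return $\mathcal A$ and a pair $(V,B)$ maximizing $\min_{\tilde{\mathbb E}\in\mathcal K}\tilde{\mathbb E}s_{V,B}$. Use the zero pair if $\mathcal K$ is empty.

**Algorithm 2: Solving a system of tests**

Set $c=0$ and $M=0\in\mathbb R^{d\times d}$. Repeat for at most $T$ rounds:

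1. Call `Flatten`$(c,\rho)$ with $\rho=e^M/(1+\operatorname{tr}e^M)$.
2. If it succeeds, draw $\zeta\sim N(0,\tilde{\mathbb E}uu^\top)$, output $\Pi(c+\zeta)$ and stop.
3. Otherwise choose one of two moves by a fair coin.
   - *Diffuse.* Draw $g\sim N(0,V)$ and an independent standard Gaussian $g'$. Set $c\leftarrow\Pi(c+\sqrt\delta\,g/4)$ and $M\leftarrow M+\sqrt\eta\,B[g']/4$.
   - *Jump.* If $\mathcal A$ is nonempty, pick $A\in\mathcal A$ uniformly and draw $G$. Let $z$ be a unit eigenvector for the largest eigenvalue of $A[G]$, and let $v_i=z^\top A_iz$. Set $c\leftarrow\Pi(c+\eta v/2)$.

---

Every failure of `Flatten` carries information about $w^*$. If a cut excludes $w^*$, a jump can move the center a long way toward it. If no cut does, a diffusion step can move $(c,\rho)$ toward $(w^*,w^*w^{*\top})$. When `Flatten` succeeds, the next theorem lets us replace the relaxed solution by a Gaussian. Let $\Omega=2C_0\sigma$, where $C_0$ is the absolute constant in fact (F1) of the appendix.

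**Theorem 3.5 (Central limit theorem in sub-Gaussian directions).** Let $m\ge12\Omega^2$ be even and let $\eta\le1/m$. Let $\tilde{\mathbb E}$ be a pseudo-expectation, and put $\Sigma=\tilde{\mathbb E}uu^\top$. Suppose that
$$\|\mathcal T\|\le2\eta,\qquad \Sigma\preceq2\eta I,\qquad \tilde{\mathbb E}\big(u^\top Su-\langle S,\Sigma\rangle\big)^2\le9\eta\quad\text{for all }0\preceq S\preceq I.$$
Then every $\sigma$-sub-Gaussian $X$ satisfies
$$\mathbb E_X\Big|\tilde{\mathbb E}\,e_m(i\langle u,X\rangle)-e^{-X^\top\Sigma X/2}\Big|\le O(m\sqrt\eta)+2^{-m}.$$

Classical theorems on typical projections take $X$ Gaussian or uniform on a sphere (Diaconis & Freedman, 1984). Here $X$ may be discrete, and its law may be chosen adversarially after $\tilde{\mathbb E}$.

The factor $m$ is what matters for Theorem 3.3. Matching moments one order at a time would lose a factor exponential in $m$, and the exponent of the running time would then be exponential in $1/\epsilon$. We avoid this loss in two steps. An exponential martingale removes the noise in the Hua–Song–Tudose coupling exactly (Lemma A.1). The overlap operator then makes the resulting Hermite series decay geometrically (Lemma A.2).

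**Complexity Analysis.** Represent $B$ by the positive semidefinite matrix $\sum_i\operatorname{vec}(B_i)\operatorname{vec}(B_i)^\top$. Both $s_{V,B}$ and $\sum_iB_i^2$ are linear in this representation. So the pairs $(V,B)$ form a compact convex set, and by duality every optimization in Algorithm 1 is a semidefinite program. Like Khalili et al. (2023), we use a convex solver as a subroutine. We charge polynomial time for each solver call or eigendecomposition, and unit time for real arithmetic and Gaussian draws. We do not track bit complexity.

**Squared Loss and Regularization.** For $|Y|\le1$, continue the squared loss linearly beyond residuals of size $C/\epsilon$. Fourth moments are bounded, so each $L_a$ changes by at most $\epsilon$, and Theorem 3.3 applies after rescaling. A ridge penalty can be added to the objective in the same way, because $\|w\|^2=\mathbb E\langle w,G\rangle^2$ and averages of tests are tests.

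## 4. Hardness under $\gamma$-EL

The randomized Exponential Time Hypothesis (ETH) states that randomized algorithms need time $2^{\Omega(n)}$ for 3-SAT with $n$ variables.

**Theorem 4.1.** Assume randomized ETH. Take two groups, $\gamma=0$ and $l(y,t)=|y-t|$.

1. Under Assumptions 3.1 and 3.2, no algorithm finds $\epsilon$-solutions in time $d^{O(\epsilon^{-1/3})}$.
2. If Assumption 3.1 is weakened to $\Pr(|\langle v,X\rangle|>t)\le4e^{-t}$ for unit $v$, no algorithm finds $0.01$-solutions in time $\mathrm{poly}(d)$.

Both statements concern a convex loss, so the difficulty comes from the fairness constraint.

## 5. Beyond Linear Models

For neural networks, Khalili et al. (2023) freeze the hidden layers and fine-tune the last one. When the first layer is narrow, we can optimize all layers together. Let $\mathcal G$ be a finite set of $1$-Lipschitz maps $g:\mathbb R^r\to\mathbb R$ with $|g(0)|\le1$, such as a grid over the parameters of the later layers.

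**Theorem 5.1.** Theorem 3.3 holds for the predictors $x\mapsto g(Wx)$, where $g\in\mathcal G$, $W\in\mathbb R^{r\times d}$ and $\|W\|_F\le1$. The running time is $|\mathcal G|^{O(1)}(dk)^{(r/\epsilon)^{O(r)}}$.

The method also covers discontinuous decisions.

**Corollary 5.2.** Suppose Assumption 3.1 holds, and under each $\mathcal D_a$ every unit projection of $X$ has density at most $\mu$, where $\mu\ge1$. Let $L_a(w)=\mathbb E_{\mathcal D_a}c_a(Y,\operatorname{sign}\langle w,X\rangle)$ for costs $c_a\in[0,1]$. Then Theorem 3.3 holds for problem (1) over unit vectors, in time $(dk)^{\mathrm{poly}(\mu/\epsilon)}$.

This gives a near-optimal deterministic halfspace under equal error rates or statistical parity. Taking $\mathcal D_a$ to be the positive examples of group $a$ gives equal opportunity.

**Limitations.** The polynomial in the exponent has high degree. The algorithm is not intended for practical use, and we report no experiments. The guarantee needs a norm bound and permits a fairness violation of $\epsilon$. Finally, equalizing losses can harm one group without helping another, and our results do not say when EL should be imposed.

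## 6. Conclusion

On sub-Gaussian data, the optimal deterministic EL predictor can be approximated in time $(dk)^{\mathrm{poly}(1/\epsilon)}$, for any number of groups and any Lipschitz loss. Under ETH, this is optimal up to the polynomial and fails for sub-exponential data. Tails between these two classes, and a polynomial dependence on the width $r$, remain open.

## References

- Agarwal, Beygelzimer, Dudík, Langford, Wallach. A reductions approach to fair classification. ICML, 2018.
- Agarwal, Dudík, Wu. Fair regression: Quantitative definitions and reduction-based algorithms. ICML, 2019.
- Anderson, Hopkins, Rajaraman. A simple algorithm for best separable state. arXiv:2608.10147, 2026.
- Arora, Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
- Barak, Kothari, Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
- Barak, Raghavendra, Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
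- Bienstock. A note on polynomial solvability of the CDT problem. SIAM J. Optim., 2016.
- Buolamwini, Gebru. Gender shades. FAT*, 2018.
- Diaconis, Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.
- Diakonikolas, Hopkins, Pensia, Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.
- Diakonikolas, Kane, Kontonis, Tzamos, Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT, 2021.
- Diana, Gill, Kearns, Kenthapadi, Roth. Minimax group fairness: Algorithms and experiments. AIES, 2021.
- Donini, Oneto, Ben-David, Shawe-Taylor, Pontil. Empirical risk minimization under fairness constraints. NeurIPS, 2018.
- Dwork, Hardt, Pitassi, Reingold, Zemel. Fairness through awareness. ITCS, 2012.
- Hardt, Price, Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- Harrow, Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. J. ACM, 2013.
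- Hua, Song, Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.
- Kalai, Klivans, Mansour, Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- Khalili, Zhang, Abroshan. Loss balancing for fair supervised learning. ICML, 2023.
- Koenecke et al. Racial disparities in automated speech recognition. PNAS, 2020.
- Ma, Shi, Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
- Pisier. The operator Hilbert space OH, complex interpolation and tensor norms. Mem. AMS, 1996.
- Renner. Security of quantum key distribution. PhD thesis, ETH Zurich, 2005.
- Schöning. A probabilistic algorithm for k-SAT and constraint satisfaction problems. FOCS, 1999.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
- Zhang, Khaliligarekani, Tekin, Liu. Group retention when using machine learning in sequential decision making. NeurIPS, 2019.
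- Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

## A. Appendix

### A.1 Known results used

Write $X\preceq_{cx}X'$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for every convex $\varphi$.

**(F1)** There is an absolute constant $C_0\ge1$ such that every centered $\sigma$-sub-Gaussian $X$ satisfies $X\preceq_{cx}C_0\sigma G$ (van Handel, 2025, Theorem 1.1).

**(F2)** If $X$ is finitely supported and $X\preceq_{cx}G/2$, there is a coupling with $\mathbb E[G\mid X]=X$ in which each conditional law of $G$ has a log-concave density relative to the standard Gaussian (Hua et al., 2026, Proposition 3.3).

**(F3)** Such a conditional law is a $1$-Lipschitz image of a standard Gaussian, by Caffarelli's theorem. After centering, it is therefore the law of $\int_0^1\Gamma_t\,d\mathsf b_t$, where $\mathsf b$ is a Brownian motion and $\Gamma_t$ is adapted with $\|\Gamma_t\|\le1$ (Hua et al., 2026, Theorem 2.4 and the proof of Lemma 2.3).

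**(F4)** Let $A$ be a normalized family of $D\times D$ matrices, and let $M$ be symmetric. Then (Tropp, 2012, Corollary 3.3, Lemma 4.3 and Theorem 4.1)
$$\mathbb E\operatorname{tr}e^{M+hA[G]}\le e^{h^2/2}\operatorname{tr}e^M,\qquad \Pr(\|A[G]\|\ge t)\le2De^{-t^2/2}.$$

**(F5)** A $\lambda$-Lipschitz function $\varphi$ satisfies $\Pr(\varphi(G)>\mathbb E\varphi(G)+t)\le e^{-t^2/2\lambda^2}$. A symmetric set $K$ satisfies $\Pr(G\in K+x)\ge e^{-\|x\|^2/2}\Pr(G\in K)$.

We also use two bounds obtained by integrating the sub-Gaussian tail. For $\|v\|\le1$, they are $\mathbb E\langle v,X\rangle^2\le4\sigma^2$ and $\mathbb E|\langle v,X\rangle|^n\le(2\sigma\sqrt n)^n$.

### A.2 Proofs

We begin with two lemmas for Theorem 3.5. Define polynomials $h_j(u,g)$, homogeneous of degree $j$ in $u$, by
$$e^{z\langle u,g\rangle-z^2\|u\|^2/2}=\sum_{j\ge0}\frac{z^j}{j!}h_j(u,g).$$
Multiplying two such series and averaging over $G$ gives
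$$\mathbb E[h_j(u,G)h_j(u',G)]=j!\,\langle u,u'\rangle^j.\tag{2}$$

**Lemma A.1 (Exact deconvolution).** Let $X$ be finitely supported, and suppose $X'=X/\Omega$ satisfies $X'\preceq_{cx}G/2$. There are a standard Gaussian $G$ and a random matrix $0\preceq S\preceq I$, jointly distributed with $X$, with the following properties. With $\lambda=\Omega^2/2$ and $m_j=\lfloor(m-j)/2\rfloor$,
$$e_m(i\langle u,X\rangle)=\mathbb E\Big[\sum_{j=0}^m\frac{(i\Omega)^j}{j!}\,h_j(u,G)\,e_{m_j}(-\lambda u^\top Su)\,\Big|\,X\Big]\tag{3}$$
as polynomials in $u$. For every symmetric $\Sigma$,
$$\mathbb E\,|X'^\top\Sigma X'-\langle S,\Sigma\rangle|\le6\|\Sigma\|_F.\tag{4}$$

**Proof.** By (F2) and (F3), we can write $G=X'+N_1$, where conditionally on $X$ we have $N_t=\int_0^t\Gamma_s\,d\mathsf b_s$ with $\|\Gamma_s\|\le1$. Put $Q=\int_0^1\Gamma_t\Gamma_t^\top dt$ and $S=I-Q$.

The martingale $\langle u,N_t\rangle$ has bounded quadratic variation. So for real $z$,
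$$\mathbb E\big[e^{z\langle u,N_1\rangle-z^2u^\top Qu/2}\mid X\big]=1.$$
Multiplying by $e^{z\langle u,X'\rangle}$ gives
$$e^{z\langle u,X'\rangle}=\mathbb E\big[e^{z\langle u,G\rangle-z^2\|u\|^2/2}\,e^{z^2u^\top Su/2}\mid X\big].$$
Equate the Taylor polynomials of degree $m$ in $z$ and evaluate them at $z=i\Omega$. This is (3).

For (4), write
$$X'^\top\Sigma X'-\langle S,\Sigma\rangle=(G^\top\Sigma G-\operatorname{tr}\Sigma)-2X'^\top\Sigma N_1-\big(N_1^\top\Sigma N_1-\langle Q,\Sigma\rangle\big).$$
The first term has $L^2$ norm $\sqrt2\|\Sigma\|_F$. We have $\mathbb E[N_tN_t^\top\mid X]\preceq I$ and $\mathbb EX'X'^\top\preceq I$, so the second has $L^2$ norm at most $2\|\Sigma\|_F$. By Itô's formula the third equals $2\int_0^1\langle\Sigma N_t,\Gamma_t\,d\mathsf b_t\rangle$, whose $L^2$ norm is also at most $2\|\Sigma\|_F$. ∎

The matrix $S$ may depend on $G$ in an arbitrary way. The next lemma controls all choices of $S$ at once.

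**Lemma A.2 (Geometric decay).** Suppose $\|\mathcal T\|\le2\eta$ and $j+2n\le m$. With $\psi=\bar u^{\otimes n}$,
$$\mathbb E_G\big\|\tilde{\mathbb E}[h_j(u,G)\,\psi\psi^\top]\big\|_1\le3\sqrt{j!}\,(2\eta)^{j/2}.$$

**Proof.** Let $R=\mathcal E[\psi\psi^\top]$ and $J=\mathcal E[h_j(u,G)\psi\psi^\top]$. We regard both as operators on symmetric tensors, where $R$ is positive definite. Note that $\operatorname{tr}R\le2$. Hölder's inequality for Schatten norms, with exponents $4,2,4$, gives
$$\|J\|_1^2\le\operatorname{tr}R\cdot\|R^{-1/4}JR^{-1/4}\|_F^2.$$

Let $P(\bar u,\bar u')=\psi(\bar u)^\top R^{-1/2}\psi(\bar u')$. It is an element of $\mathcal H\otimes\mathcal H$ of squared norm $\operatorname{tr}R$. Expanding the Frobenius norm and applying (2),
$$\mathbb E_G\|R^{-1/4}JR^{-1/4}\|_F^2=j!\,(\mathcal E\otimes\mathcal E)\big[\langle u,u'\rangle^jP^2\big].$$

On polynomials of degree less than $m$, the operator $U_i$ is multiplication by $u_i$. Since $n+j\le m$, it follows that $\mathcal T^jP=\langle u,u'\rangle^jP$. The last display therefore equals $j!\langle P,\mathcal T^jP\rangle$, which is at most $j!(2\eta)^j\operatorname{tr}R$. Hence $\mathbb E\|J\|_1\le2\sqrt{j!}(2\eta)^{j/2}$.

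On the cube we have $\|\bar u\|\le\eta$, so (2) gives $\mathbb E_G\|\mathbb E_\square[h_j\psi\psi^\top]\|_1\le\sqrt{j!}\,\eta^j$. The claim follows from $\tilde{\mathbb E}=\mathcal E-\mathbb E_\square$. ∎

**Proof [Theorem 3.5].** The absolute value to be bounded is a continuous, even function of $X$ with polynomial growth. We may therefore multiply $X$ by an independent random sign, after which (F1) gives $X/\Omega\preceq_{cx}G/2$. Conditional expectations of $X$ on increasingly fine finite partitions keep this property and converge to $X$ in every $L^p$, $p<\infty$. So we may assume that $X$ is finitely supported and apply $\tilde{\mathbb E}$ to (3).

*Step 1: a stable expansion.* The binomial theorem gives
$$e_{m_j}(-\lambda s)=\sum_{n\le m_j}a_{jn}(1-s)^n,\qquad a_{jn}=\frac{\lambda^n}{n!}\,e_{m_j-n}(-\lambda).$$
By Taylor's theorem, $|e_p(-\lambda)|\le e^{-\lambda}+\lambda^{p+1}/(p+1)!$. Hence
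$$\sum_n|a_{jn}|\le1+\frac{(2\lambda)^{m_j+1}}{(m_j+1)!}\le2^{j+1}.\tag{5}$$
The last inequality uses $m\ge24\lambda$. If $j\le m/2$, then $m_j+1\ge6\lambda$ and the fraction is at most $1$. If $j>m/2$, the fraction is at most $e^{2\lambda}\le2^j$.

*Step 2: the terms $j\ge1$.* Put $q=1-u^\top Su$ and $\bar Q=1\oplus(I-S)$. Modulo the sphere constraint, $q^n=\psi^\top\bar Q^{\otimes n}\psi$, and $\|\bar Q^{\otimes n}\|\le1$. So for every value of $S$,
$$|\tilde{\mathbb E}[h_jq^n]|\le\|\tilde{\mathbb E}[h_j\psi\psi^\top]\|_1.$$
By (5) and Lemma A.2, the terms $j\ge1$ have total expected modulus at most
$$6\sum_{j\ge1}\frac{(2\Omega\sqrt{2\eta})^j}{\sqrt{j!}}=O(\Omega\sqrt\eta),$$
because $\Omega\sqrt\eta\le1$.

*Step 3: the term $j=0$.* Put $\bar q=1-\langle S,\Sigma\rangle$, which lies in $[0,1]$ because $\operatorname{tr}\Sigma\le1$. The representation in Step 2 shows that $\tilde{\mathbb E}q^{2p}\le1$ for $p\le m/2$. For $n\le m/2$, Cauchy–Schwarz gives
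$$|\tilde{\mathbb E}q^n-\bar q^{\,n}|\le\sum_{p<n}|\tilde{\mathbb E}[(q-\bar q)q^p]|\le3n\sqrt\eta.$$
By (5), the term $j=0$ is within $3m\sqrt\eta$ of $e_{m/2}(-\lambda\langle S,\Sigma\rangle)$. By Taylor's theorem and $m\ge24\lambda$, this is within $2^{-m}$ of $e^{-\lambda\langle S,\Sigma\rangle}$.

Finally, $\|\Sigma\|_F^2\le2\eta$ and $\lambda X'^\top\Sigma X'=X^\top\Sigma X/2$. So (4) gives
$$\mathbb E\big|e^{-\lambda\langle S,\Sigma\rangle}-e^{-X^\top\Sigma X/2}\big|\le6\lambda\sqrt{2\eta}=O(m\sqrt\eta).$$
Adding these errors proves the theorem. ∎

We next analyze the algorithms. Call a round *accurate* if, for every $a$, the coefficient vectors of $\hat f_a$ and $f_{a,c}$ are within $\ell_1$ distance $\epsilon/8$. In that case $|\tilde{\mathbb E}\hat f_a-\tilde{\mathbb E}f_{a,c}|\le\epsilon/8$ for every pseudo-expectation.

**Lemma A.3.** `Flatten` adds at most $(d/\eta)^{O(m)}$ cuts.

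**Proof.** When a cut is formed, $\mathcal E\|\mathbf p\|^2=1$ and $\mathcal E[\mathbf p^\top A[u]\mathbf p]=\|\mathcal T\|>2\eta$. Thus $\mathcal Eq<-\eta$. On the cube, $\|A[u]\|\le\|u\|\le\eta$, so $\mathbb E_\square q\ge0$. The current iterate therefore has $\tilde{\mathbb E}q<-\eta$.

The orthonormal Legendre polynomial of degree $n$ has coefficients of $\ell_1$ norm at most $5^n$, by its three-term recurrence. Since $\mathbb E_\square p_j^2\le1$, expanding $p_j$ in products of rescaled Legendre polynomials bounds its coefficient $\ell_1$ norm by $\sqrt D(5/\tau)^m$. The entries of each $A_i$ lie in $[-1,1]$. So the coefficient norm of $q$ is at most some $\Lambda=(d/\eta)^{O(m)}$.

Let $y$ and $y'$ be consecutive iterates. Since $y'$ satisfies the cut, $\|y'-y\|\ge\eta/\Lambda$. Since $y$ has least norm in a convex set containing $y'$,
$$\|y'\|^2\ge\|y\|^2+\|y'-y\|^2.$$
Every iterate has squared norm at most $(d+2)^{2m+2}$, which bounds the number of steps. ∎

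**Lemma A.4.** If `Flatten` succeeds in an accurate round, then with probability at least $1/2$ the output $w$ satisfies $f_a(w)\le b_a+\epsilon$ for all $a$.

**Proof.** The bound $\Delta\le2$ gives $\Sigma\preceq2\delta I$. It also gives $\tilde{\mathbb E}(w^\top Sw-\langle S,\rho\rangle)^2\le2\eta$ for $0\preceq S\preceq I$. Since
$$u^\top Su=w^\top Sw-2c^\top Su-c^\top Sc$$
and $\|c\|\le1/2$, the variance of $u^\top Su$ under $\tilde{\mathbb E}$ is at most $(\sqrt{2\eta}+\sqrt{2\delta})^2\le9\eta$. Theorem 3.5 now applies and yields
$$\mathbb E_\zeta f_a(c+\zeta)=\operatorname{Re}\mathbb E\big[H_ae^{i\langle c,X_a\rangle}e^{-X_a^\top\Sigma X_a/2}\big]\le b_a+\tfrac38\epsilon+O(m\sqrt\eta)+2^{-m}.$$

Each $f_a$ is $2\sigma$-Lipschitz. By (F5) and a union bound, with probability at least $3/4$ no $f_a(c+\zeta)$ exceeds its mean by more than $4\sigma\sqrt{\delta\ln(4k)}=O(\sigma\sqrt\eta)$.

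For the norm, we have
$$\mathbb E\|c+\zeta\|^2=\tilde{\mathbb E}\|w\|^2-2\tilde{\mathbb E}\langle c,u\rangle\le\tfrac14+\sqrt{2\delta}.$$
By (F5), $\|c+\zeta\|\le1/2+O(\sqrt\delta)$ with probability at least $3/4$. Projecting onto $\mathcal B$ then changes each $f_a$ by $O(\sigma\sqrt\delta)$. With our choice of $m$ and $\eta$, the errors sum to at most $\epsilon$. ∎

To measure progress, let $u^*=w^*-c$ and $F(M)=\ln(1+\operatorname{tr}e^M)$. The function $F$ is convex, with gradient $\rho$. Define
$$\Phi=\frac{\|u^*\|^2}{2\delta}+\frac{F(M)-w^{*\top}Mw^*}{\eta}.$$
Since $F(M)\ge\max\{0,\lambda_{\max}(M)\}$, we have $\Phi\ge0$. Initially $\Phi\le1/(8\delta)+\ln(d+1)/\eta\le2/\delta$.

**Lemma A.5.** If `Flatten` fails in an accurate round, the next value $\Phi'$ satisfies $\mathbb E\,e^{-\beta\Phi'}\ge2e^{-\beta\Phi}$.

**Proof.** We distinguish two cases.

*Case 1: some $A\in\mathcal A$ has $\lambda_{\max}(A[u^*])>\eta$.* Put $s=\sqrt{2\ln(4D)}$ and $t=4s/\eta$. Since $\|u^*\|\le1$, facts (F4) and (F5) give
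$$\Pr\big(\|A[G-tu^*]\|\le s\big)\ge\tfrac12e^{-t^2/2}=\tfrac12(4D)^{-16/\eta^2}.$$
On this event, a jump that uses $A$ satisfies
$$t\eta-s\le\lambda_{\max}(A[G])=z^\top A[G]z\le t\langle v,u^*\rangle+s.$$
So $\langle v,u^*\rangle\ge\eta/2$. We have $\|v\|\le1$, and projection does not increase the distance to $w^*$. Hence $\|u^*\|^2$ falls by at least $\eta^2/4$, and $e^{-\beta\Phi}$ grows by a factor of at least
$$e^{\beta\eta^2/(8\delta)}=(dk)^{Cm/(8\eta^2)}.$$
By Lemma A.3, the probability of jumping, picking this $A$ and drawing such a $G$ is at least $d^{-O(m/\eta^2)}$. The claim follows when the constant $C$ in $\beta$ is large enough.

*Case 2: $A[u^*]\preceq\eta I$ for all $A\in\mathcal A$.* Evaluation at $(\sqrt{1-\|u^*\|^2},u^*)$ is a pseudo-expectation that satisfies every cut. It also satisfies the initial constraints, because
$$|f_{a,c}(u^*)-f_a(w^*)|\le\frac{\mathbb E|\langle u^*,X_a\rangle|^{m+1}}{(m+1)!}\le2^{-m}\le\frac\epsilon8.$$
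So it belongs to $\mathcal K$. The loop ended because $\min_{\mathcal K}\Delta>2$. By the minimax theorem, the returned pair has $s_{V,B}(u^*)>2$.

Consider a diffusion move, and put $E=\sqrt\eta\,B[g']/4$. Expanding $\Phi'$ gives $\Phi'-\Phi\le-Z/4+\Theta$, where
$$Z=\frac{\langle g,u^*\rangle}{\sqrt\delta}+\frac{\langle B[g'],w^*w^{*\top}-\rho\rangle}{\sqrt\eta},\qquad \Theta=\frac{\|g\|^2}{32}+\frac{F(M+E)-F(M)-\langle\rho,E\rangle}{\eta}.$$

The variable $Z$ is a centered Gaussian of variance $s_{V,B}(u^*)>2$, so $\mathbb E[Z\mid Z\ge0]>1$. Convexity of $F$ gives $\Theta\ge0$. By (F4) and Jensen's inequality, $\mathbb EF(M+E)\le F(M)+\eta/32$. Hence $\mathbb E\Theta\le1/16$ and $\mathbb E[\Theta\mid Z\ge0]\le1/8$.

It follows that $\mathbb E[\Phi'-\Phi\mid Z\ge0]\le-1/8$. A diffusion move with $Z\ge0$ has probability $1/4$. Jensen's inequality gives $\mathbb Ee^{-\beta(\Phi'-\Phi)}\ge e^{\beta/8}/4\ge2$. ∎

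**Proof [Theorem 3.4].** Put $p_0=e^{-2\beta/\delta}=(dk)^{-2\beta/\eta}$. Each $f_{a,c}$ has at most $(d+1)^m$ coefficients. Each coefficient is the mean of a variable with second moment at most $(C\sigma m)^{2m}$. By Chebyshev's inequality, $(dk)^{\mathrm{poly}(\sigma/\epsilon)}$ samples make a round inaccurate with probability at most $p_0/(4T)$.

Number the rounds from $0$, and let $\Phi_t$ be the potential at the start of round $t$. Let $\nu$ be the first round that is inaccurate or in which `Flatten` succeeds. By Lemma A.5, the process $2^{-t}e^{-\beta\Phi_t}$, stopped at $\nu$, is a submartingale. It starts at a value of at least $p_0$. Since $\Phi_t\ge0$,
$$p_0\le\Pr(\nu<T)+2^{-T}\le\Pr(\nu<T)+p_0/4.$$

An inaccurate round occurs with probability at most $p_0/4$. So `Flatten` succeeds in an accurate round with probability at least $p_0/2$. By Lemma A.4, one run outputs a valid $w$ with probability at least $p_0/4$.

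Among $\lceil20/p_0\rceil$ independent runs, one is valid with probability at least $1-e^{-5}>0.99$. By Lemma A.3, each run takes time $(dk)^{\mathrm{poly}(\sigma/\epsilon)}$. ∎

**Proof [Theorems 3.3 and 5.1].** Theorem 3.3 is the case $r=1$ with $g$ the identity. Put $\alpha=\epsilon/10$, fix $g\in\mathcal G$, and let $\varphi_y(z)=l(y,g(z))$. This function is $1$-Lipschitz with $|\varphi_y(0)|\le2$. Also $\mathbb E\|WX\|^2\le4$, so $|L_a|\le4$.

*Step 1: losses are close to tests.* Put $\kappa=4/\alpha$. Let $\omega$ apply to each coordinate the $4\kappa$-periodic triangle wave that equals the identity on $[-\kappa,\kappa]$. Then
$$|\varphi_y(z)-\varphi_y(\omega(z))|\le2\sum_i(|z_i|-\kappa)_+\le\frac{\|z\|^2}{2\kappa}.$$
At $z=WX$, this has expectation at most $\alpha/2$.

The function $\varphi_y\circ\omega$ is periodic, $1$-Lipschitz and bounded by $2+r\kappa$. Interpolate it with the Fejér kernel on a grid of $n$ equally spaced points per period in each coordinate. The interpolation weights are nonnegative and sum to one. In each coordinate, the $j$-th nearest node has weight $O(j^{-2})$. The uniform error is therefore $O(r\kappa\log n/n)$, which is at most $\alpha/2$ for some $n=\mathrm{poly}(r/\epsilon)$.

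The interpolant is an explicit sum $\sum_{\xi\in\Xi}a_\xi(y)e^{i\langle\xi,z\rangle}$, with
$$|\Xi|\le(2n)^r,\qquad|a_\xi(y)|\le2+r\kappa,\qquad\|\xi\|\le\mathrm{poly}(r/\epsilon).$$
Draw $\xi$ uniformly from $\Xi$, independently of $(X,Y)\sim\mathcal D_a$. The pair $\big(a_\xi(Y)/(2+r\kappa),\,2\xi\otimes X\big)$ defines a $\mathrm{poly}(r/\epsilon)$-test $f_a$ on $\mathbb R^{rd}$. With $K=(2+r\kappa)|\Xi|=(r/\epsilon)^{O(r)}$,
$$|L_a(W)-Kf_a(W/2)|\le\alpha\qquad\text{whenever }\|W\|_F\le1.$$

*Step 2: search.* Each $(f_a-f_b)/2$ is a test, obtained by mixing two pairs and negating one weight $H$. For each $g$ and each $t$ in an $\alpha$-grid of $[-4,5]$, apply Theorem 3.4 with accuracy $\alpha/(2K)$ to the system
$$f_0\le\frac{t+\alpha}{K},\qquad\frac{f_a-f_b}{2}\le\frac{\gamma+2\alpha}{2K}\quad(1\le a,b\le k).$$
The system is feasible for an optimal $g$ and a grid point $t\in[\mathrm{OPT},\mathrm{OPT}+\alpha]$. So with probability at least $0.99$, some candidate satisfies $(\gamma+5\alpha)$-EL and has loss at most $\mathrm{OPT}+4\alpha$.

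*Step 3: selection.* Using fresh samples, estimate every loss of every candidate to within $\alpha$, with probability at least $0.99$. Chebyshev's inequality shows that polynomially many samples in $k$, $1/\alpha$ and the list size suffice. Keep the candidates whose estimated gaps are at most $\gamma+7\alpha$, and return the one of least estimated population loss. It satisfies $(\gamma+9\alpha)$-EL and has loss at most $\mathrm{OPT}+6\alpha$. ∎

**Proof [Corollary 5.2].** The preceding proof allows a different loss for each $\mathcal D_a$. Put $\theta=\epsilon/(C\mu)$. Replace $t\mapsto c_a(y,\operatorname{sign}t)$ on $[-\theta,\theta]$ by the linear interpolation of its two values. The new loss is $1/(2\theta)$-Lipschitz. For $\|w\|\ge1/2$, it changes $L_a(w)$ by at most $4\mu\theta$.

Run the preceding proof on the rescaled losses, with fairness level $\gamma+8\mu\theta$ and accuracy $\epsilon/2$ in the original units. Add the test
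$$\mathbb E\cos\langle w,G\rangle=e^{-\|w\|^2/2}\le e^{-1/2}.$$
Every unit vector satisfies it, and every vector that violates it by at most $1/4$ has $\|w\|\ge1/2$. Discard shorter candidates before Step 3 and normalize the output. For large $C$, the result is an $\epsilon$-solution. ∎

**Proof [Theorem 4.1].**

*Part 1.* Under randomized ETH, Max-Cut on $n$ vertices needs time $2^{\Omega(n)}$. Take a graph with $d$ edges, maximum cut size $\kappa^*$, and an integer target $1\le\kappa\le n^2/4$. Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of its signed incidence matrix.

Group 1 is uniform on the points $(x_j/\sqrt n,0)$. Group 2 is the single point $(0,2\sqrt\kappa\,n^{-3/2})$. The population is their equal mixture. Features and labels have norm at most $1$, so both assumptions hold. Moreover,
$$\max_{\|w\|\le1}\sum_j|\langle w,x_j\rangle|=\max_{s\in\{\pm1\}^n}\Big\|\sum_js_jx_j\Big\|=2\sqrt{\kappa^*}.$$
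Hence $L_1$ ranges over $[0,2\sqrt{\kappa^*}n^{-3/2}]$, while $L_2=2\sqrt\kappa\,n^{-3/2}$.

If $\kappa^*\ge\kappa$, then $0$-EL is feasible. Otherwise every $w$ has a gap of at least $2n^{-5/2}$. Running the algorithm with $\epsilon=n^{-5/2}$ and checking its output would decide Max-Cut in time $2^{O(n^{5/6}\log n)}$, a contradiction.

*Part 2.* We use the theorem of Harrow and Montanaro (2013), in the subspace form discussed by Barak et al. (2017). Under randomized ETH, no polynomial-time algorithm, given a subspace $\mathcal W\subseteq\mathbb C^{n\times n}$, distinguishes between the following cases:

- (i) $\mathcal W$ contains a matrix of rank one.
- (ii) $\|W\|^2\le\|W\|_F^2/2$ for every $W\in\mathcal W$.

Regard $\mathcal W$ as a real Euclidean space, and let $P$ be the orthogonal projection onto it. Let $Z,Z'$ be independent standard complex Gaussian vectors, and let $\Gamma$ be a standard complex Gaussian matrix. Put $y=(1-\sqrt\pi/2)/\sqrt\pi$.

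Group 1 is an equal mixture of $(P(Z'Z^*),0)$ and $(0,y)$. Group 2 is an equal mixture of $(P\Gamma,0)$ and $(0,0)$. The population is again their equal mixture.

If $\|W\|_F=1$ and $W$ has singular values $s_j$, then
$$\mathbb Ee^{\pm\langle W,Z'Z^*\rangle}=\prod_j(1-s_j^2/4)^{-1}\le4/3,\qquad\mathbb Ee^{\pm\langle W,\Gamma\rangle}=e^{1/4}.$$
So the weakened tail condition holds. Conditioning on $Z$ gives, for every $W\in\mathcal W$,
$$L_1(W)-L_2(W)=\frac{\mathbb E\|WZ\|-\|W\|_F+1-\sqrt\pi/2}{2\sqrt\pi}.$$
Here $\|WZ\|^2$ has the law of $\sum_js_j^2E_j$, where the $E_j$ are independent standard exponential variables.

In case (i), a rank-one $W$ of unit norm has $\mathbb E\|WZ\|=\sqrt\pi/2$, so it satisfies $0$-EL.

In case (ii), note that $x\mapsto\mathbb E(\sum_jx_jE_j)^{1/2}$ is concave. On the polytope $\{0\le x_j\le1/2,\ \sum_jx_j=1\}$, its minimum is therefore attained at a vertex $(1/2,1/2,0,\dots,0)$. The value there is $3\sqrt\pi/(4\sqrt2)>0.939$. Thus $\mathbb E\|WZ\|\ge0.939\|W\|_F$, and the gap exceeds $0.014$ throughout the unit ball.

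Running the algorithm with $\epsilon=0.01$ and estimating the gap of its output would distinguish (i) from (ii), a contradiction. ∎
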